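# A Short Proof of the Descent Inequality for E-IPFP

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a two-line proof, without induction or cases, of the main theorem of Peng and Zhang on E-IPFP, an algorithm that fits a finite Bayesian network (BN) to probability constraints. The proof is a pared-down form of a standard maximum likelihood calculation. For one marginal constraint dominated by the initial BN, it leads to two further results: E-IPFP-SMOOTH with smoothing factor $\alpha<1$ converges geometrically, and the fitted distributions of E-IPFP converge, as do the network distributions if the constraint is strictly positive.

## 1 DESCENT OF E-IPFP

Consider a BN on finite-valued variables $x=(x_1,\dots,x_n)$, with structure $G_S$, parent sets $\pi_i$ and conditional probability tables (CPTs) $P(x_i\mid\pi_i)$. Its joint distribution (JPD) is $P(x)=\prod_i P(x_i\mid\pi_i)$. A constraint is a distribution $R(y)$ on a subset $y$ of the variables. The aim is to change the CPTs, keeping $G_S$, so that the marginal on $y$ matches $R$. Discrepancy is measured by the I-divergence, in natural logarithms:
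$$I(A\|B)=\sum_{A(x)>0}A(x)\log\frac{A(x)}{B(x)}\ \ge 0 .$$

For one constraint, the algorithm E-IPFP of Peng and Ding [1] is as follows.

> **E-IPFP.** Set $P_0=P$. For $t=0,1,2,\dots$:
>
> 1. *Fit:* $S_t(x)=P_t(x)R(y)/P_t(y)$.
> 2. *Extract:* $P_{t+1}(x)=\prod_i S_t(x_i\mid\pi_i)$.

Zero probabilities are allowed. Throughout, $R$ is *dominated* by $P$, meaning that $P(y)>0$ whenever $R(y)>0$; otherwise the first fit does not exist. The fit is $0$ where $R(y)=0$. A CPT row with $S_t(\pi_i)=0$ may be filled with any distribution. If $S_t(x)>0$, every factor of $P_{t+1}(x)$ is positive. Hence $P_{t+1}$ again dominates $R$, and all rounds are defined.

As in Peng and Zhang [2], write $Q_0,Q_1,Q_2,Q_3$ for four successive JPDs $P_t,S_t,P_{t+1},S_{t+1}$. Their main theorem states that
$$\Delta=I(Q_1\|Q_0)-I(Q_1\|Q_2)$$
is non-negative. They prove it by induction on $n$. They condition on a root, distinguish whether it lies in $y$, and in each case build a new constraint for the smaller network.

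The constraint can in fact be ignored, because the inequality is a property of the extraction step alone. Seen this way, it is the known fact that extracted CPTs maximize expected log-likelihood [3, §8.5]. Indeed, a round of E-IPFP is a round of the EM algorithm for BNs [4] with data distribution $R$, and an instance of alternating minimization [5]. The usual proof of that fact writes $\Delta$ as a sum of conditional divergences and applies Gibbs' inequality to each CPT row. The proof below borrows the splitting over nodes and then uses only $\log u\ge 1-1/u$. It is much simpler than the proof in [2]. Relative to the textbook argument, it is only a compression and contains no new idea.

**Theorem 1.** *For every BN with JPD $Q_0$ and every constraint $R(y)$ that it dominates, $\Delta\ge0$. This remains true if $Q_1$ is any JPD that vanishes wherever $Q_0$ does and $Q_2$ is extracted from $Q_1$.*

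**Proof.** Let $p_i$ be the CPT of $x_i$ in the given BN, let $q_i=Q_1(x_i\mid\pi_i)$, and let $E$ denote expectation under $Q_1$. All $p_i$ and $q_i$ are positive wherever $Q_1$ is. Since $Q_0=\prod_i p_i$ and $Q_2=\prod_i q_i$,
$$\Delta=E\log\frac{Q_2}{Q_0}=\sum_i E\log\frac{q_i}{p_i}\ \ge\ \sum_i\Big(1-E\,\frac{p_i}{q_i}\Big)\ \ge\ 0. \tag{1}$$
The last step holds because $Q_1(x_i,\pi_i)=Q_1(\pi_i)\,q_i$, so that
$$E\,\frac{p_i}{q_i}\ \le\ \sum_{\pi_i}Q_1(\pi_i)\sum_{x_i}p_i=1. \qquad\square$$

The conclusion that [2] draws from this theorem needs no theory of I-projections either. The ratios $Q_1/Q_0=R(y)/Q_0(y)$ and $Q_3/Q_2=R(y)/Q_2(y)$ depend only on $y$, and both $Q_1$ and $Q_3$ have marginal $R$. Therefore
$$I(Q_1\|Q_0)=I(R\|Q_0(y)),\qquad I(Q_3\|Q_2)=I(R\|Q_2(y))=I(Q_1\|Q_2)-I(Q_1\|Q_3). \tag{2}$$
With Theorem 1, this gives
$$I(Q_3\|Q_2)\ \le\ I(Q_1\|Q_2)=I(Q_1\|Q_0)-\Delta\ \le\ I(Q_1\|Q_0). \tag{3}$$
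So the divergences $I(S_t\|P_t)$ are non-increasing and have a limit. This is the sense in which [2] establishes convergence. The remaining sections concern the JPDs themselves, and nothing above depends on them.

## 2 INCONSISTENT CONSTRAINTS

When no BN with structure $G_S$ has marginal $R$, the two steps of E-IPFP cannot approach a common limit. For this situation Peng and Zhang [2] let the constraint move as well.

> **E-IPFP-SMOOTH.** Set $P_0=P$ and $R_0=R$. For $t=0,1,2,\dots$:
>
> 1. *Smooth:* $R_{t+1}(y)=\alpha R_t(y)+(1-\alpha)P_t(y)$.
> 2. *Fit:* $S_t(x)=P_t(x)R_{t+1}(y)/P_t(y)$.
> 3. *Extract:* $P_{t+1}(x)=\prod_i S_t(x_i\mid\pi_i)$.

Their second theorem asserts that this procedure converges. They point out that smoothing reduces the divergence of the next fit, but omit the proof. By convexity, smoothing multiplies that divergence by at most $\alpha$, which gives both convergence and a rate.

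**Theorem 2.** *For every BN, every single constraint $R(y)$ that it dominates, and every $0\le\alpha<1$, the sequence $P_0,S_0,P_1,S_1,\dots$ of E-IPFP-SMOOTH converges to a JPD $Q^*$ that factorizes according to $G_S$. The $\ell_1$ error after $t$ rounds is $O(\alpha^{t/2})$.*

**Proof.** If $P_t$ dominates $R_t$, it dominates $R_{t+1}$, and then so does $P_{t+1}$. Hence all rounds are defined and $d_t=I(R_t\|P_t(y))$ is finite. Apply (2) and (3) with the constraint $R_{t+1}$, and then use the convexity of $I$ in its first argument:
$$d_{t+1}\le I(S_t\|P_{t+1})\le I(S_t\|P_t)=I(R_{t+1}\|P_t(y))\le\alpha d_t .$$
Every term of this chain is thus at most $\alpha^{t+1}d_0$. By Pinsker's inequality, $\|A-B\|_1^2\le 2I(A\|B)$, both $\|S_t-P_t\|_1$ and $\|S_t-P_{t+1}\|_1$ are at most $\sqrt{2d_0\alpha^{t+1}}$. Summing the geometric series gives convergence at the stated rate.

The JPDs that factorize according to $G_S$ form a continuous image of the compact set of all CPTs. This set is therefore closed, and it contains $Q^*=\lim P_t$. $\square$

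## 3 CONVERGENCE OF THE ITERATES

Without smoothing, the sequence $P_0,S_0,P_1,S_1,\dots$ can fail to converge even when $R$ is consistent with $G_S$. Take the binary chain $x_1\to x_2\to x_3$ with all CPT entries $1/2$. Let $R(x_1,x_3)$ be $3/8$ when $x_1=x_3$ and $1/8$ otherwise. Some chain satisfies $R$: let $x_1$ be uniform, $x_2=x_1$, and $x_3=x_2$ with probability $3/4$. However, $S_0=R(x_1,x_3)/2$ has uniform marginals on $(x_1,x_2)$ and on $(x_2,x_3)$. Hence $P_1=P_0\ne S_0$, and the algorithm alternates forever.

The sequences $S_t$ and $P_t$ must therefore be treated separately. The tool is the Łojasiewicz gradient inequality [6]: *if $F$ is real analytic near $z\in\mathbb R^N$, there are $\beta\in(0,1)$ and $M>0$ such that*
$$|F(s)-F(z)|^{\beta}\le M\|\nabla F(s)\|_2 \tag{4}$$
*for all $s$ in a neighborhood of $z$.* Its use for descent methods in Step 3 below is standard [7]. Square-root coordinates serve a similar purpose in the work of Salek and Hayashi [8] on wiretap channels, and Chen and So [9] prove related results for entropic gradient methods. An additional difficulty for BNs is that the weight $S_t(\pi_i)$ of a CPT row may tend to zero. Step 4 deals with this.

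**Theorem 3.** *Run E-IPFP on any BN with a single constraint $R(y)$ that it dominates. Then $S_t$ converges, and $P_t(x)$ converges at every state $x$ whose $y$-part has $R(y)>0$. In particular, $P_t$ converges if $R$ is strictly positive.*

**Proof.** By (2) and (3), $d_t=I(R\|P_t(y))$ decreases to a limit $d$. Index the CPT entries by $e$, which specifies a node $i$ and values of $(x_i,\pi_i)$. Let $\theta_t(e)$ be the entry of $P_t$, and put $s_t(e)=\sqrt{\theta_t(e)}$ and $w_t(e)=S_t(\pi_i)$. The extraction step says that
$$S_t(x_i,\pi_i)=w_t(e)\,\theta_{t+1}(e). \tag{5}$$
Define the step length $h_t\ge0$ by
$$h_t^2=\sum_e w_t(e)\big(s_{t+1}(e)-s_t(e)\big)^2 .$$

*Step 1: decrease.* In (1), use the sharper bound $\log u\ge2(1-u^{-1/2})$. Since each CPT row sums to $1$, this and (3) give
$$d_t-d_{t+1}\ \ge\ \Delta\ \ge\ 2n-2\sum_e w_t(e)s_t(e)s_{t+1}(e)=h_t^2. \tag{6}$$

*Step 2: gradient.* The sum $\sum_{R(y)>0} R(y)\log(1/P_t(y))$ has non-negative terms and differs from $d_t\le d_0$ by a constant. So there is $c>0$ such that $P_t(y)\ge c$ for all $t$ whenever $R(y)>0$. Thus $S_t\le P_t/c$, and (5) gives
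$$w_t(e)\,\theta_{t+1}(e)\le P_t(x_i,\pi_i)/c\le\theta_t(e)/c. \tag{7}$$

For a real vector $s=(s(e))$ with no zero row, let $P^s$ be the JPD whose CPTs are obtained by squaring the entries of $s$ and normalizing each row. The function $F(s)=I(R\|P^s(y))$ is real analytic on the open set $U$ of those $s$ for which $P^s$ dominates $R$. We have $F(s_t)=d_t$. The points $s_t$ lie in a compact subset of $U$, since their rows are unit vectors and $P_t(y)\ge c$ on the support of $R$.

If $s_t(e)=0$, then $\partial_eF(s_t)=0$, because $F$ is even in each coordinate. Otherwise, differentiation and (5) give, with the argument $e$ suppressed,
$$\partial_eF(s_t)=2w_ts_t-\frac{2S_t(x_i,\pi_i)}{s_t}=2\sqrt{w_t}\,(s_t-s_{t+1})\Big(\sqrt{w_t}+\frac{\sqrt{w_t}\,s_{t+1}}{s_t}\Big).$$
By (7), the last factor is at most $1+c^{-1/2}$. Hence
$$\|\nabla F(s_t)\|_2\le2(1+c^{-1/2})\,h_t. \tag{8}$$

*Step 3: summability.* Put $\varepsilon_t=d_t-d$. The accumulation points of $(s_t)$ form a compact subset of $U$ on which $F=d$. Cover this set by finitely many open neighborhoods given by (4), and take the largest of their exponents and of their constants. For large $t$, the point $s_t$ lies in one of these neighborhoods and $\varepsilon_t\le1$. So (8) gives $\varepsilon_t^\beta\le Ch_t$ for some constant $C>0$.

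For such $t$, if $\varepsilon_t>0$, then (6) and the concavity of $u^{1-\beta}$ yield
$$\varepsilon_t^{1-\beta}-\varepsilon_{t+1}^{1-\beta}\ \ge\ (1-\beta)\,\varepsilon_t^{-\beta}h_t^2\ \ge\ \frac{1-\beta}{C}\,h_t ,$$
and the left side telescopes. If some $\varepsilon_t=0$, then (6) shows that all step lengths from $t$ on are zero. In either case $\sum_t h_t<\infty$.

*Step 4: the JPDs.* Fix $x$ with $R(y)>0$, and suppose first that $P_t(x)>0$. Among the $n$ entries whose product is $P_t(x)$, let $D$ be the set of those with $\theta_{t+1}(e)<\theta_t(e)$. Then
$$\frac{P_{t+1}(x)}{P_t(x)}\ \ge\ \prod_{e\in D}\frac{\theta_{t+1}(e)}{\theta_t(e)}\ \ge\ 1-\sum_{e\in D}\frac{\theta_t(e)-\theta_{t+1}(e)}{\theta_t(e)} .$$
For $e\in D$, equation (5) gives $R(y)P_t(x)\le S_t(x)\le w_t(e)\theta_t(e)$. Consequently
$$R(y)\big(P_t(x)-P_{t+1}(x)\big)\ \le\ \sum_{e\in D}w_t(e)\big(\theta_t(e)-\theta_{t+1}(e)\big)\ \le\ 2nh_t ,$$
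where the last step uses $w_t\le\sqrt{w_t}$ and $s_t+s_{t+1}\le2$. The left side is also at most $2nh_t$ when $P_t(x)=0$. Therefore
$$P_t(x)+\frac{2n}{R(y)}\sum_{k<t}h_k$$
is non-decreasing in $t$. It is bounded and $\sum_k h_k$ converges, so $P_t(x)$ converges.

It follows that $P_t(y)$ converges to a limit of at least $c$ wherever $R(y)>0$, so $S_t(x)=P_t(x)R(y)/P_t(y)$ converges at these states. At all other states $S_t(x)=0$. $\square$

Like the theorems of [2], Theorems 2 and 3 are stated for one constraint. In [2], several constraints are merged into a composite one, and the results above apply to any fixed composite. That composite depends on the JPD from which it is computed, however. No convergence claim is made here for the loop that passes once through several constraints between extractions.
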